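\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Cl}{\mathscr{P}}
\newcommand{\bx}{\preccurlyeq}
\newcommand{\lam}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{On the Compensators and the Exact Exponent in Bernstein Type
Inequalities for Matrix Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which compensators can be used in the Bernstein--Freedman
inequality for real symmetric matrix martingales. Suppose that the compensator
is positive semidefinite, and that both it and the hypothesis on the increments
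respect orthogonal changes of basis, repetition of a block and padding by zeros.
Then the inequality holds if and only if the compensator of each increment $X$
dominates, up to an arbitrarily small error, a shifted cumulant
$\log\E e^{H+tX}-H$. For every hypothesis that respects the first two
operations, we also prove a bound for $n$ steps in dimension $d$ whose exponent
is exact for the worst martingale with $d\le e^{\alpha n}$, for all $\alpha>0$
and all interior levels. For copies of an explicit $2\times2$ matrix, no
prefactor polynomial in $d$ is compatible with Cram\'er's exponent. For copies
of a large Gaussian orthogonal matrix, independent sums fail to attain the
martingale exponent.
\end{abstract}

\section{Introduction}

Most exponential inequalities for martingales are proved by subtracting a
compensator and exponentiating; see \cite{BDR,Fre}. For example, a centered real
variable $X$ with $\E X^p\le\frac{p!}{2}c^{p-2}\E X^2$ for all integers $p\ge3$
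satisfies
\[
 \log\E e^{tX}\le\log\Big(1+\frac{t^2\,\E X^2}{2(1-ct)}\Big),\qquad 0<ct<1,
\]
and using the right side as a compensator gives Bernstein's inequality. On the
real line this method is completely understood. The cumulant $\log\E e^{tX}$ is
the smallest compensator, and by Cram\'er's theorem no other argument can improve
the exponent that it gives.

We are concerned with real symmetric matrices. Write $A\bx B$ when $B-A$ is
positive semidefinite. Let $(M_n)$ be a $d\times d$ martingale with $M_0=0$,
increments $\Delta M_k$ and conditional variances
$V_k=\E[(\Delta M_k)^2\mid\F_{k-1}]$. After the work of Ahlswede and Winter
\cite{AW} on independent sums, Oliveira \cite{Oli} and Tropp \cite{TrF} extended
Freedman's inequality to this setting. Tian \cite{Tian} assumed the Bernstein
condition
\begin{equation}\label{bern}
 \E[(\Delta M_k)^p\mid\F_{k-1}]\bx\frac{p!}{2}c^{p-2}V_k,\qquad p\ge3,
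\end{equation}
which appears for independent sums in \cite{TrU}, and used the compensators
\begin{equation}\label{tian}
 \Lambda_k=\log\Big(I+\frac{t^2V_k}{2(1-ct)}\Big),\qquad 0<ct<1 .
\end{equation}
The process $S_n=\tr\exp(tM_n-\sum_{k\le n}\Lambda_k)$ is then a
supermartingale, and therefore
\begin{equation}\label{master}
 \Prob\Big\{\exists n:\ \lam(M_n)\ge a,\
 \lam\Big(\sum_{k=1}^n\Lambda_k\Big)\le b\Big\}\le d\,e^{-ta+b},
 \qquad a,b>0 .
\end{equation}
In particular, if $V_k\bx yI$ for all $k$, the choice $t=x/(y+cx)$ gives
\begin{equation}\label{tianbound}
 \Prob\{\lam(M_n)\ge nx\}\le
 d\Big(1+\frac{x^2}{2(y+cx)}\Big)^n\exp\Big(-\frac{nx^2}{y+cx}\Big).
\end{equation}

The proof in \cite{Tian} passes through the matrix
$\log\E[e^{tM_n}\mid\F_{n-1}]$ and separates $tM_{n-1}$ from it as one would for
commuting matrices. The supermartingale property does not depend on this step,
since Lieb's theorem can be applied directly to the increment. The step does,
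however, draw attention to the \emph{shifted cumulants}
\begin{equation}\label{shift}
 \log\E e^{H+tX}-H ,\qquad H\text{ symmetric}.
\end{equation}
For scalars they all coincide. For matrices they depend on $H$, and each of them
is a valid compensator. So we ask: \emph{which matrices can replace \eqref{tian}
in \eqref{master}, and what is the best exponent that any method can give?}

We answer both questions under invariance assumptions that \eqref{bern} and
\eqref{tian} satisfy. The matrices \eqref{shift} account for all compensators
(Theorem~\ref{thm:comp}). The exact exponent is obtained by also raising the
trace exponential to a power $s>0$, which changes the prefactor $d$ into $d^s$
(Theorem~\ref{thm:rate}). Two further theorems show that the cost of the
dimension need not be polynomial, and that martingales can deviate exponentially
more often than independent sums with the same kind of increments.

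Many sufficient conditions for bounds like \eqref{master} are collected in
\cite{HRMS}. Other refinements treat unbounded increments \cite{KS}, replace $d$
by an intrinsic dimension \cite{Min,MR}, or compare with a Gaussian matrix
\cite{BvH,TrC}. To our knowledge, this literature contains neither a necessary
condition on matrix compensators nor the exact exponent for a general class of
increments. That a martingale inequality comes from \emph{some} supermartingale
is the principle of Burkholder's method \cite{Bur}. The point here is that the
trace exponential and its powers always suffice.

The upper bounds follow the method of \cite{Fre,TrF}. For the converses we build
a martingale which keeps a decreasing sequence of subspaces on which it is
large. Each step of the construction uses typical subspaces, an idea from
quantum coding theory \cite{Sch,Hol,SW}. Fractional moments and entropy formulas
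for exponents are classical in coding theory, and for diagonal matrices our
formula is of the type known for lossy source coding \cite{CK}. The bound for
independent sums uses the Fock space representation of a Gaussian series,
developed for matrix concentration in \cite{BKNPW}, and the idea of measuring
tensor factors one at a time, as in \cite{BH}.

\section{Main Results}

A \emph{class} $\Cl$ is a nonempty collection of laws of integrable, centered,
random symmetric matrices, possibly of different sizes. We write $X\in\Cl$ when
the law of $X$ belongs to $\Cl$. A \emph{$\Cl$-martingale} is a martingale of
finite or infinite length with $M_0=0$ such that the conditional law of each
$\Delta M_k$ given $\F_{k-1}$ is almost surely in $\Cl$.

A \emph{copy map} sends $r\times r$ matrices to $d\times d$ matrices by
\[
 \pi(A)=W(A\otimes I_q)W^\T,\qquad
 W:\R^r\otimes\R^q\to\R^d,\quad W^\T W=I .
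\]
Thus it repeats $A$ along the diagonal, pads with zeros and changes the basis.
It is \emph{unital} if there is no padding, that is, if $d=rq$. A class is
\emph{stable} if it is closed under unital copy maps, and \emph{fully stable} if
it is closed under all copy maps. Since $\pi(A)^p=\pi(A^p)$, condition
\eqref{bern} defines a fully stable class. The smallest stable class containing
$X$ consists of its unital copies, and we denote it by $\Cl_X$.

A \emph{rule} on a fully stable class assigns to each $X\in\Cl$ a positive
semidefinite matrix $\Lambda(X)$ of the same size, depending measurably on the
law of $X$, such that $\Lambda(\pi(X))=\pi(\Lambda(X))$ for every copy map. For
a $\Cl$-martingale, $\Lambda_k$ is the value of the rule at the conditional law
of $\Delta M_k$. Formula \eqref{tian} is a rule, and so is $f(\E X^2)$ for any
continuous $f\ge0$ with $f(0)=0$.

\begin{theorem}[All Compensators]\label{thm:comp}
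Let $\Lambda$ be a rule on a fully stable class $\Cl$, and let $t>0$. The
following statements are equivalent.
\begin{enumerate}
\item[(a)] Every $\Cl$-martingale satisfies \eqref{master}.
\item[(b)] There is a positive function $C$ with
$\limsup_{d\to\infty}\log C(d)/\log d\le1$ such that every $\Cl$-martingale
satisfies \eqref{master} with the prefactor $C(d)$ in place of $d$.
\item[(c)] $\E\tr e^{H+tX-\Lambda(X)}\le\tr e^H$ for all $X\in\Cl$ and all
symmetric $H$.
\item[(d)] For each $X\in\Cl$ the matrix $\E e^{tX}$ is finite, and for each
$\eps>0$ there is a symmetric $H$ with
\[
 \log\E e^{H+tX}-H\bx\Lambda(X)+\eps I .
\]
\end{enumerate}
\end{theorem}

The shift in (d) cannot be omitted. On centered Gaussian matrices the rule
$\frac{t^2}{2}\E X^2$ satisfies (c), as one sees by applying Lieb's theorem to
each term of a Gaussian series. Take
$X=\sum_{j=2}^3g_j(e_1e_j^\T+e_je_1^\T)$ with independent standard normal $g_j$.
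Then $\E e^{tX}$ is diagonal and $(X^{2k})_{22}=g_2^2(g_2^2+g_3^2)^{k-1}$ for
$k\ge1$. Hence $(\log\E e^{tX})_{22}>t^2/2=\Lambda(X)_{22}$.

We turn to the exponent. For $t\ge0$ and $s>0$ put
\[
 \psi_X(t,s)=\sup_{H}\ \log\E\Big(\frac{\tr e^{H+tX/s}}{\tr e^H}\Big)^{s},
 \qquad \psi(t,s)=\sup_{X\in\Cl}\psi_X(t,s),
\]
where the value $+\infty$ is allowed, and define
\[
 J(x,\alpha)=\sup_{t\ge0,\ s>0}\{tx-s\alpha-\psi(t,s)\},\qquad \alpha\ge0 .
\]
Let $x_*=\sup_{X\in\Cl}\operatorname{ess\,sup}\lam(X)$. Let $p_n(x,\alpha)$ be
the supremum of $\Prob\{\lam(M_n)\ge nx\}$ over all $\Cl$-martingales of
dimension at most $e^{\alpha n}$.

\begin{theorem}[Cram\'er--Chernoff Theorem for Matrix Martingales]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(i)] For any class $\Cl$, any $\Cl$-martingale of dimension $d$, any $x>0$
and any $n\ge1$,
\[
 \Prob\{\exists k\ge n:\ \lam(M_k)\ge kx\}
 \le\exp\Big(-nJ\Big(x,\frac{\log d}{n}\Big)\Big).
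\]
\item[(ii)] If $\Cl$ is stable, $0<x<x_*$ and $\alpha>0$, then
\[
 \lim_{n\to\infty}-\frac1n\log p_n(x,\alpha)=J(x,\alpha).
\]
\item[(iii)] For the class $\Cl_X$ we have $\psi=\psi_X$. If $t>0$ and
$\E e^{tX}$ is finite, then
\[
 \psi_X(t,1)=\inf_H\lam\big(\log\E e^{H+tX}-H\big)\le\lam\big(\log\E e^{tX}\big).
\]
The inequality is strict unless the top eigenspace of $\E e^{tX}$ contains a
fixed nonzero subspace that is almost surely invariant under $X$.
\end{enumerate}
\end{theorem}

By (iii), the single value $s=1$ in (i) already gives \eqref{tianbound} and the
usual matrix Chernoff bound. Part (iii) also shows that the exponent of $\Cl_X$
is computed from matrices of the size of $X$, although the martingales in (ii)
may have exponentially large dimension.

The next theorem describes how the exponent moves away from the scalar Cram\'er
rate as the dimension grows. We write $|\cdot|$ for the Euclidean norm.

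\begin{theorem}[The Cost of the Dimension]\label{thm:cost}
Let $X$ be bounded and centered, and let $t>0$. Suppose that
$g(v)=\log\E e^{t\,v^\T Xv}$ attains its maximum over unit vectors only at
$\pm u$. Put $\zeta=u^\T Xu$, $w=Xu-\zeta u$ and
\[
 x=\frac{\E\,\zeta e^{t\zeta}}{\E e^{t\zeta}},\qquad
 \beta=\frac{\E\,|w|^2e^{t\zeta}}{\E e^{t\zeta}} .
\]
If $\beta>0$, then for the class $\Cl_X$ we have $0<x<x_*$, the number $J(x,0)$
equals the Cram\'er rate $tx-g(u)$ of $\zeta$ at $x$, and
\[
 J(x,0)-J(x,\alpha)\sim t\sqrt{\frac{8\beta\alpha}{\log(1/\alpha)}},
 \qquad\alpha\downarrow0 .
\]
In particular, there are no constants $C,s$ such that every $\Cl_X$-martingale
satisfies $\Prob\{\lam(M_n)\ge nx\}\le Cd^se^{-nJ(x,0)}$ for all $n$.
\end{theorem}

The condition $\beta>0$ says that $u$ is not a common eigenvector of the values
of $X$. For example, let $X$ be uniform on the four matrices
$\pm\big(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\big)$,
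$\pm\frac12\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$. The odd
moments of $v^\T Xv$ vanish, and the even moments
$\frac12v_1^{2k}(v_1^{2k}+v_2^{2k})$ are largest exactly at $v=\pm e_1$. So
$x=\tanh(t/2)$ and $\beta=(1-x^2)/8$. For every $0<x<1$ we obtain
\begin{align*}
 J(x,\alpha)={}&(1+x)\log(1+x)+(1-x)\log(1-x)\\
 &-(1+o(1))\log\frac{1+x}{1-x}\,\sqrt{\frac{(1-x^2)\alpha}{\log(1/\alpha)}} .
\end{align*}

The martingales that attain $J$ choose their basis from the past. Our last
theorem shows that this cannot be avoided in general. Let
$G=(Z+Z^\T)/\sqrt{2r}$, where $Z$ is an $r\times r$ matrix of independent
standard normal variables and $r\ge2$.

\begin{theorem}[Martingales and Independent Sums]\label{thm:gap}
If $M$ is a sum of $n$ independent members of $\Cl_G$ of dimension $d$, then for
every integer $p\ge\log d$,
\begin{equation}\label{indep}
 \Prob\Big\{\|M\|\ge17\sqrt{\frac{np}{\log r}}\Big\}\le e^{-p}.
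\end{equation}
For every sufficiently large even $r$, all such sums with $d\le e^n$ satisfy
\[
 \Prob\{\lam(M)\ge\tfrac45n\}\le e\,r^{-n/500},
\]
whereas for $\Cl_G$-martingales $p_n(\frac45,1)=e^{-o(n)}$.
\end{theorem}

We do not determine the exact exponent for independent sums.

\section{Proof of Main Results}

We first list the known facts that we use. The spectral and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$.

\begin{lemma}\label{lem:known}
Let $A,B$ be symmetric and let $Y$ be a random symmetric matrix with $\E e^Y$
finite.
\begin{enumerate}
\item[(i)] If $A\bx B$, then $\tr e^A\le\tr e^B$. If in addition $A$ is positive
definite, then $\log A\bx\log B$.
\item[(ii)] $\E\tr e^{A+Y}\le\tr\exp(A+\log\E e^Y)$.
\item[(iii)] $\tr e^{A+B}\le\tr(e^{A/2}e^{B/2})^2
=\tr e^Ae^B-\frac12\|e^{A/2}e^{B/2}-e^{B/2}e^{A/2}\|_F^2$.
\end{enumerate}
\end{lemma}

Part (ii) is Tropp's corollary \cite{TrU} of Lieb's theorem \cite{Lieb}. For (i)
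and the refined Golden--Thompson inequality (iii), see \cite{Bha}.

A \emph{density matrix} is a positive semidefinite matrix $\rho$ of trace one.
Its entropy is $h(\rho)=-\tr\rho\log\rho$.

\begin{lemma}[\cite{Car,Lin}]\label{lem:ent}
For symmetric $H$ and density matrices $\rho$,
\[
 \log\tr e^H=\max_\rho\{\tr\rho H+h(\rho)\},\qquad
 -h(\rho)=\sup_H\{\tr\rho H-\log\tr e^H\},
\]
and the maximum is attained at $e^H/\tr e^H$. For a random density matrix
$\rho$, the Holevo quantity $h(\E\rho)-\E h(\rho)$ is nonnegative and does not
increase when $\rho$ is replaced by a partial trace.
\end{lemma}

Our first task is to find all the supermartingales of the form $S_n$.

\begin{lemma}\label{lem:step}
For a random symmetric matrix $X$ and any symmetric matrix $\Lambda$ in the role
of $\Lambda(X)$, conditions (c) and (d) of Theorem~\ref{thm:comp} are equivalent.
\end{lemma}

\begin{proof}
Let $H$ be as in (d). Lemma~\ref{lem:known}, applied to $Y=H+tX$, gives for every
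symmetric $K$
\[
 \E\tr e^{K+tX-\Lambda}\le\tr\exp\big(K-H-\Lambda+\log\E e^{H+tX}\big)
 \le e^\eps\tr e^K .
\]
Letting $\eps\to0$ proves (c).

Conversely, assume (c) and put $Y=tX-\Lambda$. Then $\E\tr e^Y<\infty$, so
$\E e^{tX}$ is finite, and by dominated convergence the function
\[
 \Phi(K)=e^\eps\tr e^K-\E\tr e^{K+Y}-\tr K
\]
is differentiable. It is at least $(e^\eps-1)\tr e^K-\tr K$, which tends to
infinity with $\|K\|$. Hence $\Phi$ has a minimizer $K$. The gradient vanishes
there, so
\[
 \E e^{K+Y}=e^\eps e^K-I\bx e^{K+\eps I}.
\]
Taking logarithms gives (d) with $H=K-\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Fix $t,s$ with $\psi(t,s)\le tx$. The definition of $\psi$, with
$H=tM_{k-1}/s$, shows that
\[
 \big(\tr e^{tM_k/s}\big)^se^{-k\psi(t,s)},\qquad k\ge0,
\]
is a positive supermartingale starting at $d^s$. If $k\ge n$ and
$\lam(M_k)\ge kx$, its value at time $k$ is at least $e^{n(tx-\psi(t,s))}$. By
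Ville's maximal inequality, the probability in question is at most
$d^se^{-n(tx-\psi(t,s))}$. This bound is trivial when $\psi(t,s)>tx$, so we may
optimize over all $t$ and $s$.
\end{proof}

For the converses we need another expression for $\psi_X$. Let $\mu$ be the law
of $X$. An \emph{ensemble} for $X$ is a pair $(Q,\rho)$, where $Q$ is a
probability measure with bounded support and bounded density $dQ/d\mu$, and
$\rho=\rho(X)$ is a measurable function whose values are density matrices of the
size of $X$. We put $\bar\rho=\E_Q\rho$ and attach three numbers to the ensemble:
\[
 m=\E_Q\tr\rho X,\qquad \chi=h(\bar\rho)-\E_Qh(\rho),\qquad
 D=\E_Q\log\frac{dQ}{d\mu}.
\]
In the construction below, each step gains $m$ in the largest eigenvalue, at a
cost of a factor $e^{\chi}$ in dimension and a factor $e^{-D}$ in probability.

\begin{lemma}\label{lem:var}
For every random symmetric matrix $X$, centered or not,
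\[
 \psi_X(t,s)=\sup_{(Q,\rho)}\{tm-s\chi-D\}.
\]
\end{lemma}

\begin{proof}
For continuous $f$ we have $\log\E e^{f(X)}=\sup_Q\{\E_Qf-D\}$, with $Q$ as above.
One inequality is Jensen's. For the other, take
$dQ\propto e^f\mathbf 1_{\{\|X\|\le L\}}d\mu$ and let $L\to\infty$. Apply this to
$f(X)=s\log\tr e^{H+tX/s}$. The first formula of Lemma~\ref{lem:ent} gives
\[
 \log\E\big(\tr e^{H+tX/s}\big)^s
 =\sup_{(Q,\rho)}\{s\tr\bar\rho H+tm+s\,\E_Qh(\rho)-D\}.
\]
Subtract $s\log\tr e^H$, take the supremum over $H$, and use the second formula.
\end{proof}

In particular, every ensemble for a member of $\Cl$ satisfies
\begin{equation}\label{weak}
 m\ge x,\quad\chi\le\alpha\quad\Longrightarrow\quad J(x,\alpha)\le D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(iii)]
An orthogonal change of basis does not affect $\psi_X$. Taking the partial trace
turns an ensemble for $X\otimes I_q$ into an ensemble for $X$ with the same $m$
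and $D$ and no larger $\chi$. So $\psi=\psi_X$ by Lemma~\ref{lem:var}. The formula
for $\psi_X(t,1)$ is Lemma~\ref{lem:step} with $\Lambda$ a multiple of $I$.
Finally, Lemma~\ref{lem:known}(iii) gives
\[
 e^{\psi_X(t,1)}\le\max_\sigma\Big\{\tr\sigma\,\E e^{tX}
 -\tfrac12\E\|\sigma^{1/2}e^{tX/2}-e^{tX/2}\sigma^{1/2}\|_F^2\Big\},
\]
where $\sigma$ runs over the compact set of density matrices. If the left side
equals $\lam(\E e^{tX})$, a maximizer is supported in the top eigenspace of
$\E e^{tX}$ and commutes with $X$ almost surely. Its range is then an invariant
subspace.
\end{proof}

We next realize an ensemble on a block of $N$ steps. For an $r\times r$ matrix
$A$, let $A^{(i)}$ denote $A$ acting on the $i$th factor of $(\R^r)^{\otimes N}$.
We say that $B\ge c$ \emph{on} a subspace $T$ if $v^\T Bv\ge c|v|^2$ for all
$v\in T$, and similarly for $\le$. The subspace need not be invariant.

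\begin{lemma}\label{lem:block}
Let $(Q,\rho)$ be an ensemble for an $r\times r$ matrix $X$, let $\Lambda$ be a
symmetric $r\times r$ matrix, and let $\eps>0$. For all large $N$ there are a
subspace $T\subset(\R^r)^{\otimes N}$ of dimension $\tau$ and an integer $\tau'$
with $1\le\tau'\le\tau\le\tau'e^{N(\chi+\eps)}$ such that:
\begin{enumerate}
\item[(i)] $\sum_{i=1}^N\Lambda^{(i)}\le N(\tr\bar\rho\Lambda+\eps)$ on $T$;
\item[(ii)] if $X_1,\dots,X_N$ are independent with law $\mu$, then with
probability at least $e^{-N(D+\eps)}$ we have
$\sum_{i=1}^NX_i^{(i)}\ge N(m-\eps)$ on some $\tau'$-dimensional subspace of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be a density matrix, $P$ an orthogonal projection and $B$ a
symmetric matrix. Regard $PBP$ as an operator on the range of $P$, and let
$P_B\bx P$ be its spectral projection for $[-\eps,\eps]$. Then
$P-P_B\bx\eps^{-2}(PBP)^2$, and
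\[
 \|PBP\omega^{1/2}\|_F\le\|B\omega^{1/2}\|_F+\|B\|\,\|(I-P)\omega^{1/2}\|_F .
\]
Therefore
\begin{equation}\label{shrink}
 \tr\omega(I-P_B)\le\Big(1+\frac{2\|B\|^2}{\eps^2}\Big)\tr\omega(I-P)
 +\frac{2}{\eps^2}\tr\omega B^2 .
\end{equation}
We use this inequality twice. Put $\delta=\eps/3$.

First let $\bar\omega=\bar\rho^{\otimes N}$, and let $P$ project onto its
eigenvectors with eigenvalue at least $e^{-N(h(\bar\rho)+\delta)}$. The rank of
$P$ is at most $e^{N(h(\bar\rho)+\delta)}$, and $\tr\bar\omega P\to1$ by the law
of large numbers. For $B=N^{-1}\sum_i\Lambda^{(i)}-(\tr\bar\rho\Lambda)I$ we have
$\|B\|=O(1)$ and $\tr\bar\omega B^2=O(1/N)$. Let $\Pi=P_B$ and let $T$ be its
range. Then (i) holds, $\tau\le e^{N(h(\bar\rho)+\delta)}$, and
$\tr\bar\omega\Pi\to1$ by \eqref{shrink}.

Now let $X_1,\dots,X_N$ be independent with law $Q$, and put
\[
 \omega=\rho(X_1)\otimes\dots\otimes\rho(X_N),\qquad
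 B'=\frac1N\sum_{i=1}^N(X_i-mI)^{(i)} .
\]
We have $\E_Q\omega=\bar\omega$, and $\|B'\|=O(1)$ because $Q$ has bounded
support. Also $\E_Q\tr\omega B'^2=O(1/N)$, since the cross terms have mean zero.
By \eqref{shrink}, $\tr\omega\Pi_{B'}\to1$ in probability.

Put $\bar h=\E_Qh(\rho)$. Choose one of the product eigenvectors of $\omega$ with
probability equal to its eigenvalue. Minus the logarithm of that eigenvalue is a
sum of $N$ independent, identically distributed variables with mean $\bar h$.
Hence the sum of the eigenvalues of $\omega$ that exceed $e^{-N(\bar h-\delta)}$
tends to zero in probability. With probability tending to one we thus have
\[
 \operatorname{rank}\Pi_{B'}\ge\tau':=\big\lceil\tfrac12e^{N(\bar h-\delta)}\big\rceil
 \qquad\text{and}\qquad
 \prod_{i=1}^N\frac{dQ}{d\mu}(X_i)\le e^{N(D+\delta)},
\]
the second by the law of large numbers. For large $N$ this event has
$\mu^{\otimes N}$-probability at least
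$\frac12e^{-N(D+\delta)}\ge e^{-N(D+\eps)}$. Since $B'\ge-\eps$ on the range of
$\Pi_{B'}$, which lies in $T$, we obtain (ii) and $\tau'\le\tau$. Finally
$\tau/\tau'\le2e^{N(\chi+2\delta)}\le e^{N(\chi+\eps)}$ for large $N$.
\end{proof}

\medskip\noindent\textbf{Construction of the martingale.}
Fix $\eps>0$, a finite list of ensembles for members of $\Cl$, and an $N$ for
which Lemma~\ref{lem:block} applies to all of them. Choose one ensemble from the
list for each $j=1,\dots,K$. The corresponding objects $r,T,\tau,\tau',m,\chi,D$
receive the index $j$. Define integers backwards by
\[
 \ell_K=1,\qquad q_j=\lceil\ell_j/\tau_j'\rceil,\qquad \ell_{j-1}=q_j\tau_j .
\]
Then $\ell_j\le\ell_{j-1}\le(\tau_j/\tau_j')\ell_j+\tau_j$, so
$\ell_0\le(1+\sum_j\tau_j)\prod_j(\tau_j/\tau'_j)$. As $K\to\infty$, this gives
\begin{equation}\label{dim}
 \log\ell_0\le N\sum_{j=1}^K(\chi_j+\eps)+O(\log K).
\end{equation}

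Start with a subspace $E_0\subset\R^d$ of dimension $\ell_0$. Suppose that the
first $j-1$ blocks have determined a subspace $E_{j-1}\subset E_0$ of dimension
$\ell_{j-1}$. Choose $q_j'\ge q_j$ and an isometry
\[
 W_j:(\R^{r_j})^{\otimes N}\otimes\R^{q'_j}\to\R^d
 \qquad\text{with}\qquad W_j(T_j\otimes\R^{q_j})=E_{j-1}.
\]
We specify $d$, $q_j'$ and the rest of $W_j$ in each application. Draw new
independent matrices $X_{j1},\dots,X_{jN}$ with the law $\mu_j\in\Cl$ underlying
the $j$th ensemble, and let the next $N$ increments be
\[
 W_j\big(X_{ji}^{(i)}\otimes I\big)W_j^\T,\qquad i=1,\dots,N .
\]
Given the past, each increment is the image of $X_{ji}$ under a copy map. Compress
$\sum_iX_{ji}^{(i)}$ to $T_j$, and let $T_j'$ be spanned by eigenvectors for the
$\tau_j'$ largest eigenvalues of the compression. Let $E_j$ be an
$\ell_j$-dimensional subspace of $W_j(T_j'\otimes\R^{q_j})\subset E_{j-1}$. All
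these choices can be made measurably.

If the event of Lemma~\ref{lem:block}(ii) occurs in block $j$, the sum of the
increments of that block is at least $N(m_j-\eps)$ on $E_j$, and hence on the
line $E_K$. These $K$ events are independent. Therefore
\begin{equation}\label{lower}
 \Prob\Big\{\lam(M_{KN})\ge N\sum_{j=1}^K(m_j-\eps)\Big\}
 \ge\exp\Big(-N\sum_{j=1}^K(D_j+\eps)\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Lemma~\ref{lem:step} shows that (c) and (d) are equivalent. Under (c), the
process $S_n=\tr\exp(tM_n-\sum_{k\le n}\Lambda_k)$ is a positive supermartingale
with $S_0=d$. It reaches $e^{ta-b}$ on the event in \eqref{master}, so Ville's
inequality gives (a). Clearly (a) implies (b).

Assume (b), fix $X\in\Cl$ of size $r$, and write $\Lambda=\Lambda(X)$. By
Lemma~\ref{lem:var}, applied to $tX-\Lambda$ with both parameters equal to $1$,
condition (c) follows if every ensemble for $X$ satisfies
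\begin{equation}\label{goal}
 tm-\chi-D\le\tr\bar\rho\Lambda .
\end{equation}
This is trivial if $m\le0$. Otherwise take $0<\eps<m$, and use this ensemble and
this $\Lambda$ in all $K$ blocks. Let
\[
 \R^d=E_0\oplus F_1\oplus\dots\oplus F_K,\qquad \dim F_j=r^N\ell_0,
\]
be an orthogonal sum. Take $q'_j=q_j$, and let $W_j$ map
$T^\perp\otimes\R^{q_j}$ into $F_j$. Since $\Cl$ is fully stable, we obtain a
$\Cl$-martingale of length $n=KN$. As $K\to\infty$ we have $d\to\infty$, and
\eqref{dim} gives $\limsup n^{-1}\log C(d)\le\chi+\eps$.

The compensators of block $j$ add up to
$B_j=W_j(\sum_i\Lambda^{(i)}\otimes I)W_j^\T$, a positive semidefinite matrix.
Decompose $v\in\R^d$ as $v_0+v_1+\dots+v_K$ along the orthogonal sum. Then
$W_j^\T v=W_j^\T v_0+W_j^\T v_j$ and $W_j^\T v_0\in T\otimes\R^{q_j}$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:block}(i),
\[
 v^\T B_jv\le(1+\eps)N(\tr\bar\rho\Lambda+\eps)|v_0|^2
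 +(1+\eps^{-1})N\|\Lambda\|\,|v_j|^2 .
\]
Sum over $j$. For large $K$, whatever the outcome,
\[
 \lam\Big(\sum_{k=1}^n\Lambda_k\Big)\le b:=n(1+\eps)(\tr\bar\rho\Lambda+\eps).
\]
So \eqref{lower} and (b), with $a=n(m-\eps)$, give
$e^{-n(D+\eps)}\le C(d)e^{-ta+b}$. Take logarithms, divide by $n$, and let first
$K\to\infty$ and then $\eps\to0$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Since $J$ is nonincreasing in $\alpha$, part (i) gives
$p_n(x,\alpha)\le e^{-nJ(x,\alpha)}$. For the lower bound, let
$\mathscr R\subset\R^3$ be the convex hull of the triples $(m,\chi,D)$ of all
ensembles for members of $\Cl$, and put
\[
 J_0(x,\alpha)=\inf\{D:\ (m,\chi,D)\in\mathscr R,\ m\ge x,\ \chi\le\alpha\}.
\]
This function is nonnegative and convex. It is nondecreasing in $x$ and
nonincreasing in $\alpha$. If $x<x_*$, there are $X\in\Cl$, a unit vector $u$ and
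a number $L$ with $\Prob\{u^\T Xu>x,\ \|X\|\le L\}>0$. Conditioning on this event
and taking $\rho\equiv uu^\T$ gives an ensemble with $m>x$ and $\chi=0$. Hence
$J_0$ is finite on the open set $\{x<x_*,\ \alpha>0\}$. It is therefore continuous
at our point $(x,\alpha)$ and has a subgradient $(t,-s)$ there, with $t,s\ge0$.
For every triple in $\mathscr R$,
\[
 D\ge J_0(m,\chi)\ge J_0(x,\alpha)+t(m-x)-s(\chi-\alpha).
\]
By Lemma~\ref{lem:var}, $\psi(t,s')\le tx-s\alpha-J_0(x,\alpha)$ for all $s'>s$.
Letting $s'\downarrow s$ shows that $J(x,\alpha)\ge J_0(x,\alpha)$.

Let $\eta>0$. By continuity, $\mathscr R$ contains a triple with $m>x$,
$\chi<\alpha$ and $D<J(x,\alpha)+\eta$. The inequalities are strict, so we may
take the convex weights rational. After repetitions, the triple is then the
average of the triples of $k_0$ ensembles. Choose $\eps<\eta$ with $m-\eps>x$ and
$\chi+\eps<\alpha$, and choose $N$ from Lemma~\ref{lem:block} with $\Lambda=0$.
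Given $n$, let $K$ be the largest multiple of $k_0$ with $KN\le n$, and use the
ensembles cyclically.

Let $R$ be a common multiple of their matrix sizes. Take $d=R^N\ell_0$ and
$q_j'=d/r_j^N\ge q_j$. Each $W_j$ is now onto, so all the copy maps are unital and
we obtain a $\Cl$-martingale. By \eqref{dim}, $d\le e^{\alpha n}$ for large $n$.
Fewer than $k_0N$ steps remain. Fill them with independent unital copies of the
matrix used in the first block, and choose $L$ such that each has norm at most
$L$ with probability at least $\frac12$. By \eqref{lower}, with probability at
least $2^{-k_0N}e^{-n(D+\eps)}$ we have
\[
 \lam(M_n)\ge KN(m-\eps)-k_0NL,
\]
and the right side exceeds $nx$ for large $n$. Thus
$\limsup-\frac1n\log p_n(x,\alpha)\le J(x,\alpha)+2\eta$, and $\eta$ is arbitrary.
\end{proof}

We next expand $J$ near $\alpha=0$, which corresponds to large $s$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
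Let $X$ have size $r$ and let $\|X\|\le L$. Since $\beta>0$, we have $r\ge2$.
Jensen's inequality gives $g\ge0$, so uniqueness of the maximum gives $g(u)>0$.
Thus $\zeta$ is not constant, and $0<x<x_*$.

\emph{Lower bound for $J$.} In the definition of $\psi_X$ we may take
$H=\log\sigma$, where $\sigma$ is a positive definite density matrix. Put
$F(\theta)=\log\tr\exp(\log\sigma+\theta X)$. By Taylor's theorem,
\[
 sF(t/s)=t\tr\sigma X+\frac{t^2}{2s}F''(\theta)
 \qquad\text{for some }\theta\in[0,t/s].
\]
Let $p_1\ge\dots\ge p_r$ be the eigenvalues of
$\sigma_\theta=e^{-F(\theta)}\exp(\log\sigma+\theta X)$, and let $X_{ij}$ be the
entries of $X$ in a corresponding orthonormal eigenbasis. Duhamel's formula gives
\begin{equation}\label{second}
 F''(\theta)=\sum_{i,j}X_{ij}^2\int_0^1p_i^yp_j^{1-y}\,dy
 -\Big(\sum_ip_iX_{ii}\Big)^2\in[0,L^2].
\end{equation}
It also gives $\|\sigma_\theta-\sigma\|=O(1/s)$, because
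$\|e^{A+B}-e^A\|\le\|B\|e^{\|B\|}$ for $A\bx0$.

The function $\tilde g(\sigma)=\log\E e^{t\tr\sigma X}$ is continuous and convex.
If $\sigma=\sum_i\sigma_iu_iu_i^\T$ is a spectral decomposition, then
$\tilde g(\sigma)\le\sum_i\sigma_ig(u_i)\le g(u)$. Hence \eqref{second} implies
$g(u)\le\psi_X(t,s)\le g(u)+t^2L^2/(2s)$, and the supremum defining $\psi_X$ may
be restricted to those $\sigma$ with $\tilde g(\sigma)\ge g(u)-t^2L^2/s$. The
estimates that follow, as $s\to\infty$, are uniform in such $\sigma$ and in $X$.

At most one $u_i$ has $(u^\T u_i)^2>\frac12$. By compactness, the others satisfy
$g(u_i)\le g(u)-\gamma$ for a fixed $\gamma>0$. So one eigenvalue, say $\sigma_1$,
equals $1-O(1/s)$, and $g(u_1)\to g(u)$. It follows that $\sigma\to uu^\T$.
Consequently $p_j=O(1/s)$ for $j\ge2$, and $\sum_{j\ge2}X_{1j}^2=|w|^2+o(1)$. If
exactly one of $i,j$ equals $1$, the integral in \eqref{second} is at most
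$(1+o(1))/\log s$. The remaining terms, together with the subtracted square,
contribute $O(1/s)$. Thus $F''(\theta)\le(2|w|^2+o(1))/\log s$. Since
$\tr\sigma X\to\zeta$ uniformly and $\tilde g(\sigma)\le g(u)$, we obtain
\[
 \psi_X(t,s)\le g(u)+\frac{t^2\beta+o(1)}{s\log s}.
\]
Letting $s\to\infty$ gives $J(x,0)\ge tx-g(u)$. Equality follows from
\eqref{weak} with $dQ\propto e^{t\zeta}d\mu$ and $\rho\equiv uu^\T$. The choice
$s=t\sqrt{2\beta/(\alpha\log(1/\alpha))}$, for which
$\log s\sim\frac12\log(1/\alpha)$, gives
\[
 J(x,\alpha)\ge J(x,0)-(1+o(1))\,t\sqrt{\frac{8\beta\alpha}{\log(1/\alpha)}} .
\]

\emph{Upper bound for $J$.} Fix $0<\kappa<1$ and put
\[
 \delta=\kappa\sqrt{\frac{2\alpha}{\beta\log(1/\alpha)}},\qquad
 \eta=\frac{\sqrt\alpha}{\log(1/\alpha)},
\]
so that $\delta^2=o(\eta)$ and $\eta=o(\delta)$. Let
\[
 \sigma=(1-r\eta)uu^\T+\eta I,\qquad \rho=\sigma+\delta(uw^\T+wu^\T).
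\]
Let $dQ\propto e^{t'\zeta}d\mu$, where $t'$ is determined by
$\E_Q\zeta=x-2\kappa\beta\delta$. Then $t'\to t$ as $\alpha\to0$.

Since $w\perp u$, passing from $\sigma$ to $\rho$ raises the top eigenvalue, and
lowers one eigenvalue $\eta$, by the same amount $(1+o(1))\delta^2|w|^2$. So $\rho$
is a density matrix for small $\alpha$, and
\[
 h(\sigma)-h(\rho)=(1+o(1))\,\delta^2|w|^2\log(1/\eta).
\]
Lemma~\ref{lem:ent} gives $h(\bar\rho)\le-\tr\bar\rho\log\sigma=h(\sigma)$.
Therefore $\chi\le(\kappa^2+o(1))\alpha\le\alpha$ for small $\alpha$. Also
\[
 m=\E_Q\zeta+2\delta\,\E_Q|w|^2+O(\eta)=x+2(1-\kappa+o(1))\beta\delta\ge x .
\]
Finally, $D$ is the Cram\'er rate of $\zeta$ at $x-2\kappa\beta\delta$, and this
rate has derivative $t$ at $x$. By \eqref{weak},
\[
 J(x,\alpha)\le D
 =J(x,0)-(\kappa^2+o(1))\,t\sqrt{\frac{8\beta\alpha}{\log(1/\alpha)}} .
\]
Letting $\kappa\uparrow1$ proves the expansion. By Theorem~\ref{thm:rate}(ii), a
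bound with prefactor $Cd^s$, where we may assume $s\ge0$, would imply
$J(x,\alpha)\ge J(x,0)-s\alpha$. The expansion rules this out.
\end{proof}

It remains to treat independent sums. Let $e_{ab}=e_ae_b^\T$ be the $r\times r$
matrix units. For a unital copy map $\pi$ into dimension $d$, define the
orthogonal projection
\[
 \Omega(\pi)=\frac1r\sum_{a,b}\pi(e_{ab})\otimes e_{ab}
 \qquad\text{on }\R^d\otimes\R^r .
\]

\begin{lemma}\label{lem:mono}
Let $r\ge2$, and let $\pi_1,\dots,\pi_q$ be unital copy maps from size $r$ to size
$d$. Let $\Omega_j$ act on $\R^d\otimes(\R^r)^{\otimes q}$ as $\Omega(\pi_j)$ on
$\R^d$ and the $j$th factor $\R^r$. Then
\[
 \Big\|\sum_{j=1}^q\Omega_j\Big\|\le\frac{2(\log d+q\log4)}{\log r}.
\]
\end{lemma}

\begin{proof}
For $v$ uniform on the unit sphere of $\R^r$,
\begin{equation}\label{sphere}
 \E\,vv^\T\otimes vv^\T=\frac{1}{r(r+2)}
 \Big(I+\sum_{a,b}e_{ab}\otimes e_{ba}+\sum_{a,b}e_{ab}\otimes e_{ab}\Big).
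\end{equation}
The first two terms in the bracket have a positive semidefinite sum, and
$r+2\le2r$. Hence $\Omega(\pi)\bx2\,\E[\pi(vv^\T)\otimes r\,vv^\T]$.

Let $\Xi\in\R^d\otimes(\R^r)^{\otimes q}$ be a unit vector, and put
$\xi=(I\otimes v_1^\T\otimes\dots\otimes v_q^\T)\Xi\in\R^d$. Since
$\E\,r\,vv^\T=I$, the function $r^q|\xi|^2$ is the density of a probability measure
$\nu$ with respect to the uniform law of $(v_1,\dots,v_q)$. With
$Y=\sum_j\pi_j(v_jv_j^\T)$ we get
\[
 \sum_j\Xi^\T\Omega_j\Xi\le2\,\E\big[r^q\,\xi^\T Y\xi\big]\le2\,\E_\nu\lam(Y).
\]
Under $\nu$, the conditional density of $v_j$ given $v_1,\dots,v_{j-1}$ has the
form $r\,v^\T\omega v$ for a density matrix $\omega$. By \eqref{sphere}, the
conditional mean of $v_jv_j^\T$ is $(I+2\omega)/(r+2)\bx3I/r$. So the conditional
mean of
\[
 \exp\big((\log r)\,\pi_j(v_jv_j^\T)\big)=I+(r-1)\pi_j(v_jv_j^\T)
\]
is at most $4I$. Applying Lemma~\ref{lem:known} $q$ times gives
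$\E_\nu\tr e^{(\log r)Y}\le4^qd$. By Jensen's inequality,
$\E_\nu\lam(Y)\le(\log d+q\log4)/\log r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In law, $M=\sum_ig_iA_i$ with independent standard normal $g_i$, where
$i=(k,a,b)$, $A_{kab}=\pi_k(e_{ab}+e_{ba})/\sqrt{2r}$, and $\pi_1,\dots,\pi_n$ are
fixed unital copy maps. Decompose the space of square integrable $\R^d$-valued
functions of $(g_i)$ into the Wiener chaoses $\mathcal H_q$. Multiplication by $M$
equals $U+U^*$, where $U=\sum_iA_i\otimes\partial_i^*$ and
$\partial_i^*=g_i-\partial_i$. The operator $U$ maps $\mathcal H_{q-1}$ to
$\mathcal H_q$. Identify $\mathcal H_q$ with the subspace of
$\R^d\otimes(\R^{nr^2})^{\otimes q}$ that is symmetric in the last $q$ factors.
There $UU^*=\sum_{i,i'}A_iA_{i'}\otimes\partial_i^*\partial_{i'}$ is the
restriction of $\sum_{j=1}^q\Gamma_j$, where $\Gamma_j$ acts on $\R^d$ and the
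$j$th factor as
\[
 \Gamma=\sum_{i,i'}A_iA_{i'}\otimes e_ie_{i'}^\T .
\]
For $\xi=\sum_i\xi_i\otimes e_i$, the Cauchy--Schwarz inequality gives
\[
 \xi^\T\Gamma\xi=\Big|\sum_iA_i\xi_i\Big|^2
 \le\frac nr\sum_{k=1}^n\Big(\Big|\sum_{a,b}\pi_k(e_{ab})\xi_{kab}\Big|^2
 +\Big|\sum_{a,b}\pi_k(e_{ba})\xi_{kab}\Big|^2\Big).
\]
The first square equals $\sum_{a,b,b'}\xi_{kab}^\T\pi_k(e_{bb'})\xi_{kab'}$, and
the second is similar. Thus $\Gamma\bx n(\Gamma'+\Gamma'')$, where $\Gamma'$ is
block diagonal in $(k,a)$, $\Gamma''$ is block diagonal in $(k,b)$, and the blocks
of both are $\Omega(\pi_k)$. Each diagonal block of $\sum_j\Gamma_j'$ and of
$\sum_j\Gamma''_j$ is covered by Lemma~\ref{lem:mono}. Since $\log d\le p$, for
$1\le q\le p$ the norm of $U:\mathcal H_{q-1}\to\mathcal H_q$ is at most $\kappa$,
where
\[
 \kappa^2=\frac{4(1+\log4)\,np}{\log r}.
\]
So $U+U^*$ has norm at most $2\kappa$ on $\bigoplus_{q<p}\mathcal H_q$. Applying it
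$p$ times to each of the $d$ constant basis vectors gives
$\E\tr M^{2p}\le d(2\kappa)^{2p}\le(4e\kappa^2)^p$. Markov's inequality now gives
\eqref{indep}, because $16e^2(1+\log4)<17^2$.

If $\log r\ge500$ and $d\le e^n$, we may take
$p=\lfloor n(\log r)/500\rfloor\ge n$. Since $17/\sqrt{500}<\frac45$, this gives
the second bound.

Finally, let $r$ be even, and let $\rho(G)$ be $2/r$ times the projection onto the
eigenvectors for the $r/2$ largest eigenvalues of $G$. By Wigner's semicircle law
and the boundedness of $r^{-1}\E\tr G^2$,
\[
 \lim_{r\to\infty}\E\tr\rho(G)G=\frac1\pi\int_0^2y\sqrt{4-y^2}\,dy
 =\frac{8}{3\pi}>\frac45 .
\]
Fix a large even $r$, and let $Q$ be the law of $G$ conditioned on $\|G\|\le L$.
Then $\chi\le\log r-\log(r/2)<1$. For large $L$ we have $m>\frac45$, and $D\to0$ as
$L\to\infty$. By \eqref{weak}, $J(\frac45,1)=0$. Theorem~\ref{thm:rate}(ii)
completes the proof.
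\end{proof}

\begin{thebibliography}{99}

\bibitem{BDR}
B. Bercu, B. Delyon and E. Rio. \textit{Concentration Inequalities for Sums and
Martingales}. Springer, (2015).

\bibitem{Fre}
D. A. Freedman. On tail probabilities for martingales. \textit{Ann. Probab.},
\textbf{3}, 100--118, (1975).

\bibitem{AW}
R. Ahlswede and A. Winter. Strong converse for identification via quantum
channels. \textit{IEEE Trans. Inform. Theory}, \textbf{48}, 569--579, (2002).

\bibitem{Oli}
R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in
random graphs with independent edges. arXiv:0911.0600, (2009).

\bibitem{TrF}
J. A. Tropp. Freedman's inequality for matrix martingales. \textit{Electron.
Commun. Probab.}, \textbf{16}, 262--270, (2011).

\bibitem{Tian}
Z. Tian. On Bernstein type exponential inequalities for matrix martingales.
arXiv:2103.13690, (2021).

\bibitem{TrU}
J. A. Tropp. User-friendly tail bounds for sums of random matrices.
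\textit{Found. Comput. Math.}, \textbf{12}, 389--434, (2012).

\bibitem{HRMS}
S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds
via nonnegative supermartingales. \textit{Probab. Surv.}, \textbf{17}, 257--317,
(2020).

\bibitem{KS}
A. Kroshnin and A. Suvorikova. Bernstein-type and Bennett-type inequalities for
unbounded matrix martingales. arXiv:2411.07878, (2024).

\bibitem{Min}
S. Minsker. On some extensions of Bernstein's inequality for self-adjoint
operators. \textit{Statist. Probab. Lett.}, \textbf{127}, 111--119, (2017).

\bibitem{MR}
D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities
for self-adjoint operators. arXiv:2602.13465, (2026).

\bibitem{BvH}
T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration
inequalities. \textit{Geom. Funct. Anal.}, \textbf{34}, 1734--1838, (2024).

\bibitem{TrC}
J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random
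symmetric matrix. arXiv:2603.04365, (2026).

\bibitem{Bur}
D. L. Burkholder. Boundary value problems and sharp inequalities for martingale
transforms. \textit{Ann. Probab.}, \textbf{12}, 647--702, (1984).

\bibitem{Sch}
B. Schumacher. Quantum coding. \textit{Phys. Rev. A}, \textbf{51}, 2738--2747,
(1995).

\bibitem{Hol}
A. S. Holevo. The capacity of the quantum channel with general signal states.
\textit{IEEE Trans. Inform. Theory}, \textbf{44}, 269--273, (1998).

\bibitem{SW}
B. Schumacher and M. D. Westmoreland. Sending classical information via noisy
quantum channels. \textit{Phys. Rev. A}, \textbf{56}, 131--138, (1997).

\bibitem{CK}
I. Csisz\'ar and J. K\"orner. \textit{Information Theory: Coding Theorems for
Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, (2011).

\bibitem{BKNPW}
A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix
concentration and equivalent operators on Fock spaces. arXiv:2610.01982, (2026).

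\bibitem{BH}
F. G. S. L. Brand\~ao and A. W. Harrow. Quantum de Finetti theorems under local
measurements with applications. \textit{Comm. Math. Phys.}, \textbf{353},
469--506, (2017).

\bibitem{Lieb}
E. H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture.
\textit{Adv. Math.}, \textbf{11}, 267--288, (1973).

\bibitem{Bha}
R. Bhatia. \textit{Matrix Analysis}. Springer, (1997).

\bibitem{Car}
E. Carlen. Trace inequalities and quantum entropy: an introductory course.
\textit{Contemp. Math.}, \textbf{529}, 73--140, (2010).

\bibitem{Lin}
G. Lindblad. Completely positive maps and entropy inequalities. \textit{Comm.
Math. Phys.}, \textbf{40}, 147--151, (1975).

\end{thebibliography}

\end{document}
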